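# SHARP QTT RANK ESTIMATES FOR THE INVERSE OF THE FINITE DIFFERENCE LAPLACE OPERATOR IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantized tensor train (QTT) structure of the inverse of the finite difference Laplace operator in a $d$-dimensional hypercube with Dirichlet or Dirichlet–Neumann boundary conditions, the binary digits being ordered dimension by dimension. For $d=1$, Kazeev and Khoromskij found exact representations of ranks at most 5. Let $\varepsilon$ be a small relative accuracy in the spectral norm, and let $L=\log(1/\varepsilon)$. For every $d$ we construct an explicit approximation of QTT ranks $\mathcal O(L^2\log L)$, with a constant independent of $d$, the mesh, and the anisotropy. For fixed $d\ge3$ and sufficiently fine meshes we prove that the least possible rank is $\frac{2}{\pi^2}L^2\log L+\mathcal O(L^2\log\log L)$. For $d=2$ and sufficiently fine meshes its exact order is $L^2$.

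**Key words.** tensor rank, low-rank approximation, tensor train (TT), quantized tensor train (QTT), discrete Laplace operator, matrix exponential, lower bounds

**AMS subject classifications.** 15A69, 41A25, 65F99

**1. Introduction.** Tensor methods make computations on very large grids feasible, provided that the operators and the data have low ranks in a suitable format. In the *tensor train (TT)* format [17] one separates the physical dimensions. In the *quantized tensor train (QTT)* format [16, 10] one also separates the binary digits of every index, which are called *virtual levels*. A matrix on a grid of $n^d$ points whose QTT ranks are at most $r$ is described by $\mathcal O(r^2d\log n)$ parameters. It is therefore natural to ask how large $r$ has to be for the basic solution operators of numerical analysis.

The subject of this paper is the inverse of the finite difference Laplace matrix

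$$\mathbf\Delta=\sum_{k=1}^d I\otimes\cdots\otimes I\otimes a_kS_k\otimes I\otimes\cdots\otimes I. \tag{1.1}$$

Here $a_k>0$, and $S_k$ is of order $n_k=2^{l_k}$. For each $k$ it is either $\operatorname{tridiag}(-1,2,-1)$ (Dirichlet conditions, "DD") or the same matrix with the last diagonal entry replaced by 1 (Dirichlet–Neumann conditions, "DN"). The virtual levels are ordered as in [8]: first those of the first dimension, from coarse to fine, then those of the second, and so on. With $\|\cdot\|$ denoting the spectral norm, we set

$$r_\varepsilon=\min\bigl\{\text{largest QTT rank of }\boldsymbol B:\ \|\boldsymbol B-\mathbf\Delta^{-1}\|\le\varepsilon\|\mathbf\Delta^{-1}\|\bigr\},\qquad L=\log\frac1\varepsilon .$$

Kazeev and Khoromskij [8] represented $\mathbf\Delta$ with ranks independent of $d$ and $l_k$. They represented $\mathbf\Delta^{-1}$ for $d=1$ only, with ranks 5 (DD) and 4 (DN). Other exact results on inverses are one-dimensional as well: they concern band Toeplitz [26], tridiagonal Toeplitz [19], and band circulant [24] matrices. The multilevel preconditioner of [1] has mesh-independent ranks, but it uses another order of the levels and its ranks grow exponentially with $d$.

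For $d\ge2$, exponential sums approximate $\mathbf\Delta^{-1}$ by $\mathcal O(L^2)$ Kronecker products of one-dimensional matrix exponentials [6, 4, 2]. This bounds the ranks between the physical dimensions; see also [25]. The approach was carried over to the QTT format in [12], where the analysis rests on assumptions about the QTT ranks of the exponentials (see [11, section 2.4]). One can avoid such assumptions by replacing each exponential with $\mathcal O(\log(d/\varepsilon))$ resolvents [3], each of rank at most 5. This combination of known tools gives $r_\varepsilon=\mathcal O(L^2\log(d/\varepsilon))$, which is cubic in $L$ and depends on $d$. We know of no better bound in the literature.

We prove the following for all $\varepsilon$ below an absolute constant. First, for all $d$, $l_k$, and $a_k$, an explicit construction gives

$$r_\varepsilon\le CL^2\log L \tag{1.2}$$

with an absolute constant $C$ (Theorem 4.2). Thus, at a fixed accuracy, the inverse has the same $\mathcal O(d\log n)$ storage cost as $\mathbf\Delta$ itself. Second, let $a_k=c_kn_k^2$ with arbitrary fixed $c_k>0$, and let the mesh be sufficiently fine. Then

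$$r_\varepsilon=\frac2{\pi^2}L^2\log L+\mathcal O(L^2\log\log L)\qquad\text{for }3\le d\le\exp(L/\log^2L) \tag{1.3}$$

(Theorems 5.3 and 6.2). The upper bound in (1.3) holds on every mesh, and the lower bound holds for every $d\ge3$. Third, for $d=2$ and sufficiently fine meshes, $r_\varepsilon$ is of the exact order $L^2$ (Theorem 7.1). The factor $\log L$ arises at the virtual levels of a dimension that has neighbors on both sides. There the $\nu$th Taylor coefficient with respect to the fine variables costs about $2L^2/(\pi^2\nu)$ terms, and these costs add up to a harmonic sum.

**2. Notation and auxiliary facts.** The letters $C,c$ and the symbol $\mathcal O$ stand for positive absolute constants, and $L$ is assumed to exceed an absolute constant. Since $r_\varepsilon$ is invariant under scaling, in all upper bounds we assume $\|\mathbf\Delta^{-1}\|=1$.

*Moderate and negligible quantities.* We call a quantity *moderate* if its modulus is at most $e^{CL/\log L}$, and *negligible* if it is $\varepsilon$ times a moderate quantity. In the upper bounds it suffices to achieve a negligible error. Indeed, running the construction with $L(1+C/\log L)$ in place of $L$ then gives the error $\varepsilon$ and changes our rank bounds by $\mathcal O(L^2)$.

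*Cores and cuts.* As in [8], a *core* is a matrix whose entries (*blocks*) are matrices. The rank core product $U\bowtie V$ is the matrix product in which blocks are multiplied by the Kronecker product. The norm of a core is the largest spectral norm of its blocks.

A *cut* is a position between two consecutive virtual levels. The *rank at a cut* of a matrix or a core is the least inner size of a factorization $U\bowtie V$ that separates the levels at this cut. It is subadditive. The minimal QTT ranks of a matrix are its ranks at all cuts [17, Theorem 2.1].

For a power of two $H<n_k$, the cut $(k,H)$ has on its right the last $\log_2H$ levels of dimension $k$ and all subsequent dimensions. The corresponding rank of a one-dimensional matrix, denoted by $\operatorname{rank}_H$, is the dimension of the span of its $H\times H$ blocks. For a vector, $\operatorname{rank}_H$ is the dimension of the span of the *segments* of length $H$ into which it is partitioned.

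*Functions of the one-dimensional matrix.* Let $S$ be one of the $S_k$, of order $n$. Put $(N,\kappa)=(2n+2,1)$ for DD and $(N,\kappa)=(2n+1,-1)$ for DN. Let

$$\Theta=\{\theta\in(-\pi,\pi]:e^{\mathrm iN\theta}=\kappa\},\qquad \sigma(\theta)=2-2\cos\theta .$$

Note that $\sigma(\theta)\ge4\theta^2/\pi^2$ for $|\theta|\le\pi$. The vectors $(2N^{-1/2}\sin\theta i)_{i=1}^n$, $\theta\in\Theta\cap(0,\pi)$, form an orthonormal eigenbasis of $S$, with eigenvalues $\sigma(\theta)$. For an even summable sequence $g$ on $\mathbb Z$ with $\hat g(\theta)=\sum_xg(x)\cos\theta x$, define

$$g^\circ(x)=\sum_{m\in\mathbb Z}\kappa^mg(x+mN)=\frac1N\sum_{\theta\in\Theta}\hat g(\theta)\cos\theta x,\qquad \mathcal T(g)_{ij}=g^\circ(i-j)-g^\circ(i+j). \tag{2.1}$$

The second expression for $g^\circ$ shows that $\mathcal T(g)$ has the same eigenbasis, with eigenvalues $\hat g(\theta)$. We also use it to define $g^\circ(x)$ for noninteger $x$. As an example, for $z\notin[-4,0]$,

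$$(S+zI)^{-1}=\mathcal T(g),\qquad g(x)=\frac{q^{|x|}}{q^{-1}-q},\qquad q+q^{-1}=2+z,\quad |q|<1. \tag{2.2}$$

*The trapezoidal rule.* Let a matrix function $F$ be holomorphic near the strip $|\operatorname{Im}u|\le y_0$. Suppose that $\|F(u+\mathrm iy)\|\le \Phi(u)$ for real $u$ and $|y|\le y_0$, where $\Phi$ is integrable and vanishes at infinity. Then, by [23, Theorem 5.1],

$$\Bigl\|\int_{\mathbb R}F(u)\,du-h\sum_{j\in\mathbb Z}F(jh)\Bigr\|\le\frac{2\int_{\mathbb R} \Phi}{e^{2\pi y_0/h}-1}. \tag{2.3}$$

**3. The QTT structure of the matrix exponential in one dimension.** We approximate $e^{-\tau S}$ with an error that is small relative to $I-e^{-\tau S}$. This will prevent the errors from accumulating over the dimensions. The ranks decay on both sides of the level $H=\sqrt\tau$ according to the profile

$$R(u)=\begin{cases}1+L/(1+u),&u\ge0,\\ 1+Le^{u/4}+\sqrt{L/(1+|u|)},&u<0.\end{cases}$$

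Piecewise polynomials are a standard tool in the QTT format [10, 7], and the decay of the required degree with the level was exploited in [13]. Toeplitz matrices generated by QTT vectors were studied in [9].

LEMMA 3.1. *For every $\tau>0$ the matrix $E_\tau$ defined by* (3.4) *below has the same eigenbasis as $S$, and its eigenvalues $z(\theta)$ satisfy*

$$|z(\theta)-e^{-\tau\sigma(\theta)}|\le CL^3\varepsilon\,\bigl(1-e^{-\tau\sigma(\theta)}\bigr). \tag{3.1}$$

*Moreover, $\operatorname{rank}_HE_\tau\le CR(\log(\tau/H^2))$ for every power of two $H<n$.*

*Proof.* Let $g=g_\tau$ be the sequence with $\hat g=e^{-\tau\sigma}$. It is the distribution of the difference of two independent Poisson variables of mean $\tau$. Hence $g\ge0$ and $\sum_xg(x)e^{sx}=\exp(2\tau(\cosh s-1))$.

Put $\rho=\sqrt\tau$. If $\tau\ge1$, let $s=1/\rho$, and let $w$ be the least power of two with $w\ge2L\rho$. If $\tau<1$, let $s=1+\log(1/\tau)$ and $w=2+2L/s$. In both cases

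$$\sum_xg(x)e^{s|x|}\le C,\qquad 1+x^2/\tau\le C\max(1,1/\tau)\,e^{s|x|/2}.$$

Therefore

$$\sum_{|x|>w}(1+x^2/\tau)\,g(x)\le C\max(1,1/\tau)\,e^{-sw/2}\le C\varepsilon. \tag{3.2}$$

*Construction.* Let $v=(g^\circ(x))_{x=1}^n$, and let $v^0$ be $v$ with the entries $x>w$ replaced by zeros. For each power of two $H\le\min(n,\rho/2)$, let $\Pi_H$ be the orthogonal projector onto the vectors that are polynomials of degree less than

$$p_H=1+\lceil L/\log(\rho/H)\rceil$$

on every segment of length $H$. Set

$$\tilde v=\Pi_1\Pi_2\Pi_4\cdots v^0, \tag{3.3}$$

where the product is empty if $\rho<2$. Extend $\tilde v$ by zero to $\mathbb Z$; it vanishes for $x>w$.

Define an even sequence $f$ by $f(x)=\tilde v(x)-v(x)$ for $1\le x\le n$, by $f(x)=0$ for $x>n$, and by $f(0)=-2\sum_{x\ge1}f(x)$. We put $E_\tau=\mathcal T(g+f)$, that is,

$$\begin{aligned}(E_\tau)_{ij}={}&\tilde v(i-j)+\tilde v(j-i)-\tilde v(i+j)-\kappa\,\tilde v(N-i-j)\\&+\bigl(g^\circ(0)+f(0)\bigr)\delta_{ij}-\tfrac{1+\kappa}2\,g^\circ(n+1)\,\delta_{i+j,n+1}.\end{aligned} \tag{3.4}$$

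*Error.* By the choice of $f(0)$,

$$|\hat f(\theta)|\le\sum_{x=1}^n|f(x)|\min(4,\theta^2x^2)\le4\min(1,\tau\theta^2)\sum_{x=1}^n(1+x^2/\tau)|f(x)|.$$

Since $\min(1,\tau\theta^2)\le C(1-e^{-\tau\sigma(\theta)})$, it suffices to bound the last sum by $CL^3\varepsilon$. The integers $x+mN$ with $1\le x\le n$ are distinct and satisfy $|x+mN|\ge x$. So the contribution of $v^0-v$ is at most $C\varepsilon$ by (3.2).

To estimate $\tilde v-v^0$ we may assume $\rho\ge2$. For all $\rho>0$, $\nu\ge0$, and $|\theta|\le\pi$,

$$\frac{|\theta|^\nu}{\nu!}e^{-\rho^2\sigma(\theta)}\le\rho^{-\nu}e^{\rho|\theta|-4\rho^2\theta^2/\pi^2}\le C\rho^{-\nu}e^{-\rho|\theta|}. \tag{3.5}$$

Summation over $\Theta\setminus\{0\}\subset(\pi/N)\mathbb Z$ gives $|(g^\circ)^{(\nu)}(x)|/\nu!\le C\rho^{-\nu-1}$ for real $x$ and $\nu\ge1$. As $H$ divides $w$, each segment of $v^0$ is either zero or a segment of $v$. By Taylor's formula,

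$$\|v^0-\tilde v\|_2\le\sum_H\|v^0-\Pi_Hv^0\|_2\le\frac{C\sqrt w}\rho\sum_H\Bigl(\frac H\rho\Bigr)^{p_H}\le\frac{C\sqrt w}\rho\sum_H\frac{\varepsilon H}\rho\le\frac{C\sqrt w\,\varepsilon}{\rho}.$$

The contribution of $\tilde v-v^0$ is thus at most $C(1+w^2/\tau)w\varepsilon/\rho\le CL^3\varepsilon$. This proves (3.1).

*Ranks.* In each of the first four terms of (3.4), an $H\times H$ block is a fixed linear function of three consecutive segments of $\tilde v$. The last two terms have rank at most 1 each. Hence $\operatorname{rank}_HE_\tau\le2+12\operatorname{rank}_H\tilde v$.

Let $u=\log(\tau/H^2)$. If $u\ge\log4$, then $\Pi_H$ occurs in (3.3), and the projectors applied after it act on all segments of length $H$ by the same linear map. So $\operatorname{rank}_H\tilde v\le p_H\le2+2L/u$.

For $u<\log4$ we use $\operatorname{rank}_H\tilde v\le\min(H,1+w/H)$. If $\tau\ge1$, this is at most $1+4Le^{u/2}$. If $\tau<1$, then $|u|=\log(1/\tau)+2\log H$, and there are two cases. Either $\log(1/\tau)\ge|u|/2$, and the rank is at most $1+\sqrt w\le C+C\sqrt{L/(1+|u|)}$. Or $H\ge e^{|u|/4}$, and the rank is at most $1+CLe^{u/4}$. ∎

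Comparison with integrals gives the following property of the profile. If $\mathcal O(L^2)$ points $u_j\le u_{\max}$ have mutual distances at least $1/L$, and $2\le u_{\max}\le\infty$, then

$$\sum_jR(u_j)=\mathcal O\bigl(L^2\log\min(u_{\max},L)\bigr). \tag{3.6}$$

**4. The QTT structure of the inverse Laplace matrix in $d$ dimensions.**

LEMMA 4.1. *For all $d$ and $t>0$ the matrix $\boldsymbol E(t)=E_{a_1t}\otimes\cdots\otimes E_{a_dt}$, whose $k$th factor is built from $S_k$, satisfies $\|\boldsymbol E(t)-e^{-t\mathbf\Delta}\|\le CL^3\varepsilon$.*

*Proof.* The two matrices have a common orthonormal eigenbasis. Their eigenvalues are $\prod z_k$ and $\prod y_k$, where $0\le y_k\le1$ and $|z_k-y_k|\le\delta(1-y_k)$ with $\delta=CL^3\varepsilon\le1$. The polynomial $\varphi(x)=\prod_k(y_k+x(1-y_k))$ has nonnegative coefficients, and $\varphi(1)=1$. Hence

$$\Bigl|\prod z_k-\prod y_k\Bigr|\le\varphi(\delta)-\varphi(0)\le\delta\bigl(\varphi(1)-\varphi(0)\bigr)\le\delta.\qquad∎$$

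THEOREM 4.2. *Let $d$, $l_k$, and $a_k$ be arbitrary, with the normalization $\|\mathbf\Delta^{-1}\|=1$. Put $t_j=e^{j/L}$ and*

$$\boldsymbol B=\frac1L\sum_{j:\ \varepsilon\le t_j\le L}t_j\,\boldsymbol E(t_j). \tag{4.1}$$

*Then $\|\boldsymbol B-\mathbf\Delta^{-1}\|\le CL^4\varepsilon$. All QTT ranks of $\boldsymbol B$ are $\mathcal O(L^2\log L)$, and in each dimension all but $\mathcal O(L)$ of them are $\mathcal O(L^2)$. Consequently, $r_\varepsilon\le CL^2\log L$.*

*Proof.* We have $\mathbf\Delta^{-1}=\int_{\mathbb R}e^u\exp(-e^u\mathbf\Delta)\,du$. Apply (2.3) with $y_0=\pi/3$, $\Phi(u)=e^u\exp(-e^u/2)$, and $h=1/L$. The error is $\mathcal O(\varepsilon)$, and so is the total norm of the terms with $t_j\notin[\varepsilon,L]$. There remain $\mathcal O(L^2)$ terms, whose weights $t_j/L$ sum to $\mathcal O(L)$. Lemma 4.1 now gives the error bound.

By Lemma 3.1, the rank of $\boldsymbol B$ at the cut $(k,H)$ is at most $C\sum_jR(u_j)$, where $u_j=\log(a_kt_j/H^2)$. This is $\mathcal O(L^2\log L)$ by (3.6). For all but $\mathcal O(L)$ values of $H$, every $u_j$ satisfies $|u_j|\ge L$, and then $R(u_j)\le3$. ∎

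**5. The rank reduction.** We now lower the ranks of (4.1), first at one cut and then at all cuts simultaneously. At one cut we expand in the fine variables and use a coarser quadrature for the smaller terms. The resulting node densities taper linearly, as those of scalar rational approximations do [22].

LEMMA 5.1. *For every cut there is a matrix at a negligible distance from $\mathbf\Delta^{-1}$ whose rank at this cut is at most $\frac2{\pi^2}L^2\log L+CL^2\log\log L$.*

*Proof.* Let the cut be $(k,H)$, and write $S=S_k$. Put $\tau=H^2e^u$, $t=\tau/a_k$, and $G(u)=te^{-t\mathbf\Delta}$, so that $\mathbf\Delta^{-1}=\int_{\mathbb R} G(u)\,du$.

*Step 1: expansion.* Write $i=HX+\xi$ and $j=HY+\eta$, where $0\le X,Y<K=n_k/H$ and $1\le\xi,\eta\le H$. Then $i\pm j=x_\pm+\zeta_\pm$ with

$$x_-=H(X-Y),\quad\zeta_-=\xi-\eta,\qquad x_+=H(X+Y+1)+1,\quad\zeta_+=\xi+\eta-H-1 .$$

By (2.1), $e^{-\tau S}=\sum_{\nu\ge0}T_\nu(\tau)$, where

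$$T_\nu(\tau)_{ij}=\frac1{\nu!}\Bigl[(g_\tau^\circ)^{(\nu)}(x_-)\,\zeta_-^\nu-(g_\tau^\circ)^{(\nu)}(x_+)\,\zeta_+^\nu\Bigr].$$

These matrices are entire in $\tau$, and $\operatorname{rank}_HT_\nu\le2$. We claim that

$$\|T_\nu(\tau)\|\le C(1+H/\rho)(H/\rho)^\nu\qquad\text{if }\operatorname{Re}\tau=\rho^2,\ \rho>0. \tag{5.1}$$

The $H\times H$ matrices $(\zeta_\pm^\nu)$ have norms at most $H^{\nu+1}$. For the $K\times K$ factors we use the large sieve inequality [14, Theorem 1]: if real points $x_p$ are $\delta$-separated modulo 1, then

$$\sum_p\Bigl|\sum_{X=0}^{K-1}v_Xe^{2\pi\mathrm ix_pX}\Bigr|^2\le(K+\delta^{-1})\|v\|_2^2 .$$

Split $\Theta$ by the intervals $[m\pi/H,(m+1)\pi/H)$. Within one part the points $\pm\theta H/2\pi$, for either fixed sign, are $H/N$-separated modulo 1, and $K+N/H\le2N/H$. Express the cosines in (2.1) through exponentials and apply the Cauchy–Schwarz inequality to the bilinear form of the matrix $((g^\circ_\tau)^{(\nu)}(x_\pm)/\nu!)_{X,Y}$. By (3.5), one part contributes at most $CH^{-1}\rho^{-\nu}\max e^{-\rho|\theta|}$ to its norm, the maximum being taken over this part. These maxima sum to at most $C(1+H/\rho)$, which proves (5.1).

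Let $G_\nu(u)$ be $G(u)$ with the Kronecker factor $e^{-\tau S}$ replaced by $T_\nu(\tau)$. Its rank at the cut is at most 2.

*Step 2: windows.* Put $\ell=\log^2L$, $s=L^{-1/2}\log L$, and $y_0=\pi/2-1/\log L$. Let $J_m=[m\ell,(m+1)\ell]$ and

$$\chi_m(u)=\frac1{s\sqrt\pi}\int_{J_m}e^{-(u-v)^2/s^2}\,dv,\qquad m\in\mathbb Z .$$

These entire functions form a nonnegative partition of unity on $\mathbb R$. With $D=\operatorname{dist}(u,J_m)$ we have $|\chi_m(u+\mathrm iy)|\le e^{(y^2-D^2)/s^2}$.

We retain only the $\mathcal O(L/\ell)$ indices $m$ for which $J_m$ is within distance $\log L$ of the set $\{u:\varepsilon\le t\le L\}$. On this set the discarded $\chi_m$ sum to at most $2\varepsilon$. Since $\|G(u)\|=te^{-t}$, discarding them changes $\int G$ by $\mathcal O(\varepsilon)$. For a retained $m$ we have $|t|\le e^{2\ell+D}$.

Suppose that $0\le\Lambda<L$ and that an entire function $F$ satisfies

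$$\|F(u+\mathrm iy)\|\le Q\,e^{-\Lambda+2LD/\ell}\quad\text{for }|y|\le y_0,\qquad Q\text{ moderate}. \tag{5.2}$$

Then the trapezoidal rule with step $h=\pi^2/(L-\Lambda+1)$, restricted to the nodes with $D\le\log L$, approximates $\int\chi_mF$ with a negligible error. Indeed, $e^{y_0^2/s^2}$ and $\int e^{2LD/\ell-D^2/s^2}du$ are moderate, while

$$2\pi y_0/h=(L-\Lambda+1)\bigl(1-\mathcal O(1/\log L)\bigr).$$

So the error in (2.3) is negligible. For $D>\log L$ we have

$$2LD/\ell-D^2/s^2\le-(1-2/\log L)\,LD/\log L,$$

so this region contributes negligibly to both the sum and the integral. The number of nodes used is at most

$$1+(\ell+2\log L)(L-\Lambda+1)/\pi^2. \tag{5.3}$$

*Step 3: the windows $m\le0$.* Take $F=G$ and $\Lambda=0$. All these windows use the same step. Together they yield a combination of $\mathcal O(L^2)$ matrices $e^{-t\mathbf\Delta}$, with nodes $u\le2\ell$ and moderate coefficients. Replace each $e^{-t\mathbf\Delta}$ by $\boldsymbol E(t)$. The error is negligible by Lemma 4.1. By Lemma 3.1 and (3.6), the rank at the cut is $\mathcal O(L^2\log\log L)$.

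*Step 4: the windows $m\ge1$.* Keep the terms $G_\nu$ with $\Lambda:=\nu m\ell/2<L$, so that $\nu<2L/\ell$. For $|y|\le y_0$, the number $\rho$ in (5.1) satisfies

$$H/\rho\le(2\log L)^{1/2}e^{(D-m\ell)/2}.$$

Since $(2\log L)^{(\nu+1)/2}$ is moderate, each kept term satisfies (5.2).

The remaining terms may be dropped. For real $u$ with $D\le\log L$ we have $H/\rho=e^{-u/2}$ and $u\ge m\ell(1-1/\log L)$, so their sum is negligible by (5.1). The region $D>\log L$ contributes negligibly for $G$ and for each kept term, by Step 2.

Apply the quadrature to every kept $\chi_mG_\nu$. The terms with $\nu=0$ require $\mathcal O(L^2)$ nodes in total. For $\nu\ge1$,

$$\sum_{m\ge1}\ell\,(L-\nu m\ell/2)_+\le\int_0^\infty(L-\nu u/2)_+\,du=\frac{L^2}\nu .$$

There are $\mathcal O(L\ell^{-1}\log L)$ kept pairs $(m,\nu)$. By (5.3), the total number of nodes is at most

$$\Bigl(1+\frac2{\log L}\Bigr)\frac{L^2}{\pi^2}\sum_{1\le\nu<2L/\ell}\frac1\nu+\mathcal O(L^2)\le\frac{L^2\log L}{\pi^2}+\mathcal O(L^2).$$

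Each node adds at most 2 to the rank. ∎

The TT-SVD algorithm [17] combines approximations at different cuts in the Frobenius norm. For the spectral norm we adapt the maximum-volume argument of Goreinov and Tyrtyshnikov [5] and its recursive use on a balanced tree by Savostyanov [20]. Thresholds were used in such a recursion in [18].

LEMMA 5.2. *Let fewer than $2^s$ cuts of a core $U$ be marked. Assume that for each marked cut, $U$ is within $\delta_0>0$ of a core whose rank at this cut is at most $r$, where $r\ge1$. Then there is a core $\widetilde U$ with $\|U-\widetilde U\|\le(14r^3)^s\delta_0$ whose rank is at most $r$ at every marked cut and at most that of $U$ at every cut.*

*Proof.* We use induction on $s$. If no cut is marked, take $\widetilde U=U$. Otherwise choose a marked cut with fewer than $2^{s-1}$ marked cuts on each side. Let $U'$ be the approximation given for this cut, and put $\delta=(14r^3)^{s-1}\delta_0$.

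Regard $U$ as an element of $\mathcal Y\otimes\mathcal Z$, where $\mathcal Y$ consists of the one-column cores to the left of the cut and $\mathcal Z$ of the one-row cores to its right. Note that $\|y\bowtie z\|=\|y\|\|z\|$. Below, $\varphi$ and $\psi$ denote functionals of norm at most 1 on $\mathcal Y$ and $\mathcal Z$. Each of them is a convex combination of functionals that evaluate one block on a pair of unit vectors. Hence contraction with $\varphi$ or $\psi$ does not increase the norm of a core.

Choose $0\le p\le r$ and $\varphi_1,\dots,\varphi_p,\psi_1,\dots,\psi_p$ to maximize $\delta^{-p}|\det M|$, where $M=(U(\varphi_a,\psi_b))_{a,b=1}^p$ and the empty determinant is 1. Let $U_1$ have the columns $U(\cdot,\psi_b)$, and let $U_2$ have the rows $U(\varphi_a,\cdot)$. By Cramer's rule and maximality,

$$\|U_1\bowtie M^{-1}\|\le1,\qquad\|M^{-1}\bowtie U_2\|\le1,\qquad|(M^{-1})_{ab}|\le1/\delta. \tag{5.4}$$

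Put $V=U-U_1\bowtie M^{-1}\bowtie U_2$. Then $V(\varphi,\psi)=\det M_+/\det M$, where $M_+$ is $M$ bordered by means of $\varphi$ and $\psi$. If $p<r$, maximality gives $|V(\varphi,\psi)|\le\delta$. If $p=r$ and $V(\varphi,\psi)\ne0$, the entries of $M_+^{-1}$ are at most $1/|V(\varphi,\psi)|$ in modulus. But $M_+$ is entrywise within $\delta$ of the singular matrix obtained from $U'$, so that $1\le(r+1)^2\delta/|V(\varphi,\psi)|$. In all cases $|V(\varphi,\psi)|\le4r^2\delta$.

The core $V'=V+U'-U$ has rank at most $2r$ at the cut, and $|V'(\varphi,\psi)|\le5r^2\delta$. By Auerbach's lemma and the Hahn–Banach theorem, its left factor space has a basis of unit vectors $y_a$ with biorthogonal functionals $\varphi_a'$ of norm 1. Then $V'=\sum_ay_a\bowtie V'(\varphi'_a,\cdot)$. Hence $\|V'\|\le10r^3\delta$ and $\|V\|\le11r^3\delta$.

Being contractions of $U$, the cores $U_1$ and $U_2$ inherit the hypothesis at their marked cuts, and their ranks do not exceed those of $U$. By induction they have approximations $\widetilde U_1,\widetilde U_2$ within $\delta$. The core $\widetilde U=\widetilde U_1\bowtie M^{-1}\bowtie\widetilde U_2$, understood as zero if $p=0$, has the required ranks. By (5.4),

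$$\|U-\widetilde U\|\le11r^3\delta+2r\delta+r^2\delta\le14r^3\delta.\qquad∎$$

THEOREM 5.3. *If $\log d\le L/\log^2L$, then for all $l_k$ and $a_k$*

$$r_\varepsilon\le\frac2{\pi^2}L^2\log L+CL^2\log\log L .$$

*Proof.* Take $\boldsymbol B$ from Theorem 4.2 and mark the $\mathcal O(dL)$ cuts at which the bound $\mathcal O(L^2)$ is not asserted. By Lemma 5.1, we may apply Lemma 5.2 to $\boldsymbol B$ with a negligible $\delta_0$ and with $r$ equal to the integer part of the rank bound in Lemma 5.1. The factor $(14r^3)^s=\exp(\mathcal O(\log L\cdot\log(dL)))$ is moderate. ∎

**6. Sharpness of the rank estimates.** The lower bounds rest on the following classical facts. The product estimate is of the kind introduced by Newman [15].

PROPOSITION 6.1. *For distinct numbers $\gamma_j=e^{-u_j}$, the Cauchy matrix $Z=(1/(\gamma_i+\gamma_j))$ is nonsingular, and*

$$|(Z^{-1})_{ij}|=\frac{4\gamma_i\gamma_j}{\gamma_i+\gamma_j}\,\varpi_i\varpi_j\le4\gamma_j\varpi_i\varpi_j,\qquad\varpi_j=\prod_{i\ne j}\coth\frac{|u_i-u_j|}2 .$$

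*If the points $u_j$ have mutual distances at least $h$, then $\varpi_j\le e^{\pi^2/(2h)}$.*

*Proof.* The first claim is the formula for the inverse of a Cauchy matrix [21]. For the second,

$$\log\varpi_j\le2\sum_{m\ge1}\log\coth\frac{mh}2\le\frac2h\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2}{2h}.\qquad∎$$

THEOREM 6.2. *Let $d\ge3$ and $a_k=c_kn_k^2$ with fixed $c_k>0$. There is $l_0$, depending on $\varepsilon$, $d$, and the $c_k$, such that for $\min_kl_k\ge l_0$*

$$r_\varepsilon\ge\frac2{\pi^2}L^2\log L-CL^2\log\log L .$$

*Proof.* We construct finitely many functionals of moderate norm, with respect to the spectral norm, on the two sides of a cut in the second dimension. They will extract from $\mathbf\Delta^{-1}$ a large matrix whose rank is stable under negligible perturbations. Limits are taken as $\min l_k\to\infty$ with $\varepsilon$ fixed.

*Step 1: the limit kernel.* The eigenvalues of $a_kS_k$ tend to $c_k\pi^2j^2$, where $j=1,2,\dots$ for DD and $j=\frac12,\frac32,\dots$ for DN. Scale the $c_k$ so that $\|\mathbf\Delta^{-1}\|\to1$. Then $\pi\sqrt{c_k}\le2$. Choose a power of two $K$ such that

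$$e^{L/\log L}\le b:=c_2K^2<4e^{L/\log L}.$$

Then $b$ is moderate and $K\ge\sqrt b$. We use the cut $(2,H)$ with $H=n_2/K$, and we put $\ell=\log^2L$ and $P=\lceil2L/\ell\rceil$.

Let $\mathcal A$ be the set of limit eigenvalues of $a_1S_1/b$. Let $\mathcal B$ be that of the Kronecker sum of the $a_kS_k/b$, $k\ge3$. The square roots of the elements of either set meet every closed subinterval of $[0,\infty)$ of length $2b^{-1/2}$. For $\mathcal B$ this is seen by fixing the lowest eigenvalues in the dimensions $k\ge4$.

Let $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ lie in $[b^{-1/2},e^{-\ell}]$. Evaluate $b\mathbf\Delta^{-1}$ on the corresponding unit eigenvectors in all dimensions but the second. This gives $(H^2S_2+\lambda' I)^{-1}$, where $\lambda'\to\lambda=\alpha+\beta$. Write its indices as $i=H(X+\frac12+\xi)$ and $j=H(Y+\frac12+\eta)$, now with $\xi,\eta\in(-\frac12,\frac12]$. By (2.2), its $(X,Y)$ block multiplied by $H$ approaches, uniformly, the kernel

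$$\Gamma_{X,Y}=\sum_{m\in\mathbb Z}\kappa^m\bigl[f(X-Y+\xi-\eta+2mK)-f(X+Y+1+\xi+\eta+2mK)\bigr],$$

where $f(x)=e^{-\sqrt\lambda|x|}/(2\sqrt\lambda)$.

*Step 2: plane waves.* Write $\approx$ for equality up to a uniformly negligible error. Put $W=\lfloor\sqrt b/8\rfloor\le K/8$. Since $\sqrt\lambda\ge b^{-1/4}$, a sum of values of $f$ at 1-separated points with $|x|\ge W-1$ is at most $C\sqrt b\exp(-cb^{1/4})$, which is negligible. Hence

$$\begin{aligned}\Gamma_{K/2+X,\,K/2}&\approx f(X+\xi-\eta),&&|X|\le W,\\ \Gamma_{X-1,\,0}&\approx f(X-1+\xi-\eta)-f(X+\xi+\eta),&&1\le X\le W,\\ \Gamma_{K+X,\,K-1}&\approx f(X+1+\xi-\eta)-\kappa f(X+\xi+\eta),&&-W\le X\le-1 .\end{aligned}$$

For $0\le\omega\le e^{-\ell/2}$ the Poisson summation formula gives

$$F(\zeta):=\sum_{X\in\mathbb Z}f(X+\zeta)e^{-\mathrm i\omega X}=\sum_{m\in\mathbb Z}\frac{e^{\mathrm i(\omega+2\pi m)\zeta}}{\alpha+\beta+(\omega+2\pi m)^2}. \tag{6.1}$$

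Thus $F(\xi-\eta)$ and $F(\xi+\eta)-f(\xi+\eta)$ are, up to negligible errors, linear combinations of the $\Gamma_{X,Y}$. The coefficients do not depend on $\beta,\xi,\eta$, and their moduli sum to $\mathcal O(W)$.

We next show that everything except the term $m=0$ has low rank. Let $|\zeta|\le1$. The sum over $m\ne0$ in (6.1) is holomorphic and bounded by $C$ for complex $|\alpha|,|\omega|\le1$. Our values of $\alpha$ and $\omega$ are at most $e^{-\ell/2}$. So its Taylor polynomial in $(\alpha,\omega)$ of total degree $P$ has a negligible error.

The function $f(\zeta)$ is holomorphic in $\operatorname{Re}\alpha>0$ and bounded there by $b^{1/4}$. Cover the range of $\alpha$ by $\mathcal O(\log b)$ intervals $[a,2a]$. On each of them, the Taylor polynomial of degree $\lceil L\rceil$ at the midpoint has a negligible error.

Consequently, there is a space $\mathcal V$ of functions of $(\beta,\xi,\eta)$, with $\dim\mathcal V=\mathcal O(L^2)$, that has the following property. For each sign and each pair $(\alpha,\omega)$, some functional of moderate norm on the left of the cut produces, in the limit,

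$$\frac{e^{\mathrm i\omega(\xi\pm\eta)}}{\alpha+\omega^2+\beta} \tag{6.2}$$

up to an element of $\mathcal V$ and a negligible error.

*Step 3: Taylor coefficients.* Let $\gamma\in[4b^{-1/2},e^{-\ell}]$ and $1\le\nu\le P$. The gaps of $\mathcal A$ below $\gamma$ are $\mathcal O(\gamma b^{-1/4})$. So we can choose $\alpha_0,\dots,\alpha_P\in\mathcal A\cap[\gamma/4,3\gamma/4]$ at mutual distances at least $\gamma/(4P)$. Put $\omega_p=\sqrt{\gamma-\alpha_p}$. For all pairs $(\alpha_p,\omega_p)$ the denominator in (6.2) equals $\gamma+\beta$.

The points $\omega_p/\sqrt\gamma\in[0,1]$ are $1/(8P)$-separated. Hence the coefficients of their Lagrange polynomials are at most $(16P)^P$, which is moderate. Combine the functions (6.2) with the $\nu$th coefficients of these polynomials, multiplied by the moderate number $\nu!\,\mathrm i^{-\nu}$. The Taylor remainder of $e^{\mathrm i\omega_p\zeta}$ after degree $P$ is at most $\varepsilon$. We therefore obtain a left functional of moderate norm, indexed by $(\pm,\nu,\gamma)$, that produces

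$$\frac{\gamma^{\nu/2}(\xi\pm\eta)^\nu}{\gamma+\beta}$$

up to an element of $\mathcal V$ and a negligible error.

Let $\phi_0,\dots,\phi_P$ be the polynomials of degree at most $P$ that are biorthogonal to $1,\xi,\dots,\xi^P$ in $L_2(-\frac12,\frac12)$. Expansion in Legendre polynomials shows that $|\phi_\nu|\le C^P$ on this interval. Put

$$\psi_{\pm,\nu}(\xi,\eta)=\tfrac12\bigl[\phi_\nu(\xi)\phi_0(\eta)\pm\nu^{-1}\phi_{\nu-1}(\xi)\phi_1(\eta)\bigr].$$

By the binomial formula, for $1\le\mu,\nu\le P$,

$$\iint\psi_{\pm,\nu}\,(\xi\pm\eta)^\mu\,d\xi\,d\eta=\delta_{\mu\nu},\qquad\iint\psi_{\pm,\nu}\,(\xi\mp\eta)^\mu\,d\xi\,d\eta=0 .$$

The right functional indexed by $(\pm,\nu,\beta)$ evaluates on the eigenvector for $\beta$ and then sums the entries of the resulting $H\times H$ block with the weights $H^{-1}\psi_{\pm,\nu}(\xi,\eta)$. Its norm is at most $C^{2P}$, which is moderate. In the limit it integrates the kernel against $\psi_{\pm,\nu}$.

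Now take finite sets $\mathcal G_\nu\subset\mathcal B\cap[4b^{-1/2},e^{-\ell}]$, and let $\gamma$ and $\beta$ run through $\mathcal G_\nu$ in the functionals with index $\nu$. The *test matrix* of an operator consists of its values on all pairs of a left and a right functional. We have shown that the limit of the test matrix of $b\mathbf\Delta^{-1}$ is block diagonal, up to a matrix of rank $\mathcal O(L^2)$ and a matrix with negligible entries. Its diagonal blocks are two copies of each matrix

$$\bigl(\gamma^{\nu/2}/(\gamma+\beta)\bigr)_{\gamma,\beta\in\mathcal G_\nu}.$$

Put $\mu=\lfloor\nu/4\rfloor$. The quotient $(\gamma^\mu-(-\beta)^\mu)/(\gamma+\beta)$ is a sum of $\mu$ separable terms. At a further cost of $\mathcal O(P^2)$ in the rank we may therefore replace the blocks by

$$Z_\nu=\Bigl(\frac{\gamma^{\nu/2-\mu}(-\beta)^\mu}{\gamma+\beta}\Bigr)_{\gamma,\beta\in\mathcal G_\nu}.$$

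*Step 4: the nodes.* Put $L'=L-C_0L/\log L$, with an absolute constant $C_0$ to be fixed later. We use only $5\log L\le\nu\le P$. Let

$$u_*=2L'/\nu,\qquad\varrho(u)=(L'-\nu u/2)_+/\pi^2 .$$

Since $e^{-u_*}\ge b^{-2/5}$, the set $-\log\mathcal B$ meets every subinterval of $[\ell,u_*)$ of length $L^{-2}$. Choose in this set successively

$$u_1\in\ell+[0,L^{-2}],\qquad u_{j+1}\in u_j+1/\varrho(u_j)+[0,L^{-2}],$$

for as long as the prescribed interval lies in $[\ell,u_*)$. Let $\mathcal G_\nu$ consist of the numbers $\gamma_j=e^{-u_j}$. The gaps are at least $\pi^2/L$, so $|\mathcal G_\nu|\le L^2$.

The integral of $\varrho$ between two consecutive nodes, or between the last node and $u_*$, is at most $1+1/L$. Therefore

$$\Bigl(1+\frac1L\Bigr)|\mathcal G_\nu|\ge\int_{\ell+1}^\infty\varrho(u)\,du\ge\frac{L'^2}{\pi^2\nu}-(\ell+1)L. \tag{6.3}$$

To estimate $\varpi_j$, note that the nodes $u_i\ge u_j-2\log L$ have gaps at least $1/\varrho(u_j-2\log L)$. The other nodes contribute a factor of at most $(1+CL^{-2})^{L^2}\le C$. By Proposition 6.1,

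$$\varpi_j\le C\exp\Bigl(\frac{\pi^2}2\varrho(u_j-2\log L)\Bigr)=CL^{\nu/2}e^{L'/2}\gamma_j^{\nu/4},$$

and hence

$$|(Z_\nu^{-1})_{ij}|\le CL^\nu e^{L'}\gamma_i^{\nu/4-\mu}\gamma_j^{1+\mu-\nu/4}\le CL^Pe^{L'}. \tag{6.4}$$

The factor $L^P$ is moderate.

*Step 5: the rank.* Let $\|\boldsymbol B-\mathbf\Delta^{-1}\|\le\varepsilon\|\mathbf\Delta^{-1}\|$, and let $r$ be the rank of $\boldsymbol B$ at our cut. The test matrix of $b\boldsymbol B$ has rank at most $r$ and order $2\sum_\nu|\mathcal G_\nu|\le2L^3$.

On all sufficiently fine meshes it equals $M_0+M_1+M_2$. Here $M_0$ is block diagonal with two copies of each $Z_\nu$, the rank of $M_1$ is $\mathcal O(L^2)$, and $\|M_2\|$ is negligible. By (6.4),

$$\|M_0^{-1}\|\,\|M_2\|\le e^{(C-C_0)L/\log L},$$

where $C$ does not depend on $C_0$. Take $C_0=C+1$. Then $M_0+M_2$ is nonsingular, and (6.3) yields

$$r\ge2\sum_\nu|\mathcal G_\nu|-\mathcal O(L^2)\ge\frac{2L'^2}{\pi^2}\sum_{5\log L\le\nu\le P}\frac1\nu-\mathcal O(L^2).$$

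The harmonic sum equals $\log L-3\log\log L+\mathcal O(1)$, and $L'^2\log L=L^2\log L-\mathcal O(L^2)$. ∎

**7. The QTT structure of the inverse Laplace matrix in two dimensions.** For $d=2$ no dimension has two neighbors, and the factor $\log L$ disappears. This case requires only known ingredients: a resolvent integral and the rank bound for the inverse of a tridiagonal matrix (cf. [26, 19]). We include it to complete the picture.

THEOREM 7.1. *Let $d=2$. Then $r_\varepsilon\le CL^2$ for all $l_k$ and $a_k$. If $a_k=c_kn_k^2$ with fixed $c_k>0$, then $r_\varepsilon\ge cL^2$ on all sufficiently fine meshes.*

*Proof.* Write $\mathbf\Delta=A_1\otimes I+I\otimes A_2$, where $A_k$ is $a_kS_k$ shifted so that its least eigenvalue is $\frac12$. For $\alpha,\beta\ge\frac12$,

$$\frac1{\alpha+\beta}=\frac2\pi\int_{\mathbb R}\frac{\alpha}{\alpha^2+e^{2u}}\cdot\frac{\beta}{\beta^2+e^{2u}}\,e^u\,du .$$

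For $|\operatorname{Im}u|\le\pi/4$ we have $|\alpha^2+e^{2u}|\ge\max(\alpha^2,|e^{2u}|)$, so the integrand is at most $4e^{-|\operatorname{Re}u|}$ in modulus. By (2.3), the nodes $u=j/L$ with $|j|\le L^2$ give the error $\mathcal O(\varepsilon)$. Thus $\mathbf\Delta^{-1}$ is approximated by $\mathcal O(L^2)$ Kronecker products of the matrices $\frac12\sum_\pm(A_k\pm\mathrm ie^uI)^{-1}$.

By (2.1) and (2.2), all $H\times H$ blocks of such a resolvent lie in the span of the five matrices $(q^{|\xi-\eta|})$ and $(q^{\pm\xi\pm\eta})$, $1\le\xi,\eta\le H$. So each product has QTT ranks at most 10, which proves the upper bound.

For the lower bound, scale the $c_k$ as in Theorem 6.2. Let $h=16\pi^2/L$ and $\gamma_j=e^{L/2+jh}$ for $0\le jh\le L/16$. By Proposition 6.1, the corresponding Cauchy matrix satisfies $\|Z^{-1}\|\le CL^2e^{5L/8}$.

Choose limit eigenvalues $\alpha_j$ of $a_1S_1$ and $\beta_j$ of $a_2S_2$ whose square roots are within 2 of $\sqrt{\gamma_j}$. Then $1/(\alpha_i+\beta_j)=Z_{ij}+\mathcal O(e^{-3L/4})$. Let $\boldsymbol B$ approximate $\mathbf\Delta^{-1}$ with relative accuracy $\varepsilon$. Evaluate its quadratic form on the Kronecker products of the corresponding unit eigenvectors. On a sufficiently fine mesh the resulting matrix is within $\mathcal O(L^2e^{-3L/4})$ of $Z$, so it is nonsingular. Hence the rank of $\boldsymbol B$ between the two dimensions is at least the order of $Z$, which is at least $L^2/(256\pi^2)$. ∎

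**8. Conclusion.** For the finite difference matrix (1.1), the spectral norm, and the order of levels used in [8], the least QTT rank of an $\varepsilon$-approximate inverse on sufficiently fine meshes has three regimes. It is at most 5 for $d=1$ [8]. It is of order $L^2$ for $d=2$ (Theorem 7.1). It is asymptotic to $\frac2{\pi^2}L^2\log L$ for every fixed $d\ge3$ (Theorems 5.3 and 6.2). In particular, exact representations with mesh-independent ranks exist only for $d=1$. The explicit approximation (4.1) attains the optimal order for all $d\ge3$, with a constant independent of $d$, the mesh, and the coefficients.

The approximation that attains the constant $2/\pi^2$ relies on Lemma 5.2 and is not explicit. We have not determined the leading constant for $d=2$ or for $d>\exp(L/\log^2L)$. Finite element discretizations and the numerical stability of the representations are not treated here.
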